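# A Sharp Threshold for Recovering Joint Multimodal Distributions from Pairwise Modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodal models are often trained on separate datasets of modality pairs, in the hope that pairs can stand in for jointly aligned data. We locate the threshold at which this hope fails. Let the shared factors be unknown smooth functions of a $d$-dimensional state. We attach to the modality graph an explicit rational number $\kappa$, its *capacity*. If $d<\kappa$, then for generic mechanisms the true joint law is the only probability law with the observed pair marginals. For analytic mechanisms, recovery is also Hölder stable. If $d>\kappa$, uniqueness fails on a nonempty open set of mechanisms, and a model can match every pair exactly while generating only impossible tuples. Among models in which pairs determine the state, identifiability extends to $d<\kappa+1$. With $k$ factors per modality, one hub has capacity $k$, two hubs have capacity $3k/2$, and no collection of pairs reaches $2k$.

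## 1 Introduction

Li et al. [1] train a multimodal language model on overlapping modality pairs, which they treat as a surrogate for the joint distribution. Their theory concerns the shared latent block of one modality at a time. Identifying these blocks does not tell us how they are jointly distributed. Yet the joint law is what we need to translate between modalities that were never paired, or to condition on several modalities at once. This leaves the question behind their proposal:

<center><i>How well connected must the modality graph be for the pairs to determine the joint distribution?</i></center>

Some structure is necessary, since a law with a positive continuous density is never determined by its proper marginals. We assume only that the shared factors have low intrinsic dimension. No modality has to see the whole state, and no parametric form is imposed.

The answer is a threshold. Below it, the datasets fit together in only one way. Above it, a dimension count suggests that there are false tuples whose observed pairs all look real. That alone does not give a second *distribution*: the false tuples must carry nonnegative weights that reproduce every pair marginal exactly, and these marginals are typically singular measures on curved manifolds. Most of our work goes into constructing such weights for an open set of models.

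Our contributions are as follows:

- We prove that the capacity $\kappa$ is the threshold for generic identifiability of the joint law among all probability laws (Theorem 1).
- We show that invertibility gains one dimension (Theorem 2), and we extend identification to observations with unknown generators and private factors (Corollary 1).
- We compute the capacity of common data collection designs (Proposition 1).

## 2 Related Work

**Multimodal Identifiability.** Shared latent blocks are identified in [3–5], and [1] studies them under pairwise observation. For hub designs such as ImageBind [2], Che and Eysenbach [6] justify the comparison of unpaired modalities under conditional independence given the hub. Guo et al. [7] bound the rank of the cross-covariance readable through a hub in a second-order model. Stuart and Wolf [8] show that the standard pairwise extension of CLIP cannot approximate every joint law. Peterfreund et al. [9] fuse partial views by rigidity, using local bursts and calibration points. We know of no earlier threshold for nonlinear joint laws on general modality graphs.

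**Marginal Problems and Completion.** The existence of a law with given overlapping marginals is a classical subject [10–12]. Uniqueness is known within restricted classes, including finite mixtures of products [13,14] and linear subspaces [15]. Algebraic varieties are treated in [16]. Our competitor in Theorem 1 is an arbitrary law.

**Rigidity and Genericity.** The partition count defining $\kappa$ comes from the theory of generic subspaces and planar rigidity [17,18]. We use that theory through a formula of Brakensiek, Gopi and Makam [19]. Our dimension count follows embedding arguments [20,21], and our jet count follows Gromov's approach to overdetermined systems [22]. The converse uses backfitting [23] and, in the manner of Dolgopyat [24], combines $L^2$ contraction with derivative bounds.

## 3 Theory

### 3.1 Generative Model and Problem Setup

**Data Generating Process.** A state $u\in\mathcal U=[0,1]^d$ has an absolutely continuous law $\mu$. It generates $n$ shared factors through a map $f$, smooth on a neighborhood of $\mathcal U$. Modality $m\in[M]$ reads the factors indexed by $I_m\subseteq[n]$:
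$$z=f(u)\in\mathbb R^n,\qquad z_c^{(m)}=z_{I_m},\qquad x^{(m)}=g_m\big(z_c^{(m)},z_s^{(m)}\big).$$
The sets $I_m$ cover $[n]$ and may overlap. This is the shared/private decomposition of [1], with the intrinsic dimension of the shared factors made explicit. Write $P=f_*\mu$.

**Pairwise Observations.** The graph $\mathcal G=([M],\mathcal E)$ of observed pairs has no isolated vertex. For $e=\{i,j\}$ put $I_e=I_i\cup I_j$, and let $z_e,f_e,P_e$ be the restrictions to these coordinates. We exclude the trivial case in which some $I_e=[n]$.

**Identifiability.** We call $P$ *determined* if no other probability law on $\mathbb R^n$ has the marginals $(P_e)_{e\in\mathcal E}$.

A property holds for *generic* $f$ if there is a degree $D$ such that, for every smooth $f^0$, it holds for $f^0+q$ for Lebesgue-almost every polynomial map $q$ of degree at most $D$. A generic property cannot fail on a nonempty open set.

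### 3.2 Joint Identifiability

**Notation.** For $\mathcal F\subseteq\mathcal E$ let $r(\mathcal F)=|\bigcup_{e\in\mathcal F}I_e|$. The *capacity* is
$$\kappa=\max_{\mathcal F:\ r(\mathcal F)=n}\ \ \min_{\mathcal F=\mathcal F_1\sqcup\dots\sqcup\mathcal F_s,\ s\ge2}\ \frac{r(\mathcal F_1)+\dots+r(\mathcal F_s)-n}{s-1},$$
where the parts are nonempty. We write $\mathsf W_1$ for the Wasserstein distance.

> **Theorem 1 (Capacity Threshold).**
>
> **(i)** Let $d<\kappa$. For generic $f$ and every $\mu$, the law $P$ is determined. If this $f$ is real analytic and $\mu$ has bounded density, there are $C,\gamma>0$ such that every law $Q$ satisfies
> $$\max_{e}\mathsf W_1(Q_e,P_e)\le\delta\le1\quad\Longrightarrow\quad \mathsf W_1(Q,P)\le C\delta^\gamma .$$
>
> **(ii)** Let $d>\kappa$. There is a set $\mathcal O$ of smooth maps, open in the $C^3$ topology and dense in the uniform norm, such that $P$ is not determined for any $f\in\mathcal O$ and any $\mu$ with density bounded away from zero. If $d<n$, each $f\in\mathcal O$ also admits a state law $\mu$ and a law $Q$ such that
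> $$Q_e=P_e\ \text{ for all }e\in\mathcal E,\qquad Q(f(\mathcal U))=0 .$$

**Remark 1.** Part (i) places no restriction on the learner. Any generative model that fits the pair marginals well is close to the true joint law. The proofs use only the sets $I_e$, so they also cover datasets with three or more modalities.

**Proof Intuition.** In a false tuple, $s\ge2$ groups of datasets see distinct states. Once one state is fixed, the others give $d(s-1)$ unknowns, while agreement on common factors imposes $\sum_l r(\mathcal F_l)-n$ equations. This explains (i).

For (ii), we build a model from many flat sheets with different slopes. Its false tuples carry a measure under which any two clusters of datasets are almost independent given their common factors. This property survives every small bending of the sheets. It lets us correct the marginals exactly while keeping the weights positive.

### 3.3 Invertible Models and Observations

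A *smooth model* consists of an open set $\hat{\mathcal U}\subseteq\mathbb R^d$, possibly disconnected, an absolutely continuous law $\hat\mu$ on it, and a smooth map $\hat f:\hat{\mathcal U}\to\mathbb R^n$. It is *pair-invertible on* $\mathcal F$ if every $\hat f_e$, $e\in\mathcal F$, is injective on a Borel set of full measure.

> **Theorem 2 (Invertibility Gains One Dimension).** Let $d<\kappa+1$, let $\mathcal F$ attain $\kappa$, and let $\mu\propto\exp(\ell(u))\,du$. For generic $(f,\ell)$, if the true model is pair-invertible on $\mathcal F$, then every smooth model that is pair-invertible on $\mathcal F$ and has the marginals $(P_e)_{e\in\mathcal F}$ has joint law $P$.

**Remark 2.** The density acts as one more factor common to all datasets. For three scalar modalities paired in a triangle, $\kappa=3/2$. Theorem 2 therefore identifies a distribution on a surface in $\mathbb R^3$ from three planar densities.

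The bound is exact for stars with disjoint blocks, where $\kappa$ is the number of hub factors. Suppose $d\ge\kappa+1$. Choose local coordinates that begin with the hub factors and make $\mu$ Lebesgue measure. For one spoke only, reflect the last coordinate inside a small box. This preserves the pair marginals and pair-invertibility, but changes the joint law.

We next allow the generators $g_m$ to be unknown. An estimated model is $\hat x^{(m)}=\hat g_m(\hat z_c^{(m)},\hat z_s^{(m)})$, where the blocks $\hat z_c^{(m)}$ may have any dimensions and any joint law.

> **Assumption 1.**
> **(A1)** In both models the generators are Borel and injective. The private blocks are mutually independent and jointly independent of the shared blocks.
> **(A2)** In the estimated model, outside a null set, distinct values of $\hat z_c^{(m)}$ give distinct conditional laws for at least one neighboring modality.

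> **Corollary 1.** Let the $I_m$ be disjoint, with $d<\kappa$ and $d<n-|I_m|$ for all $m$. For generic $f$, under Assumption 1, any estimated model matching the laws of the observed pairs $(x^{(i)},x^{(j)})$ matches the law of $(x^{(1)},\dots,x^{(M)})$. It also recovers every shared block up to an almost everywhere defined bijection.

## 4 Designing the Modality Graph

> **Proposition 1.** Let the blocks be disjoint and of size $k$, and put $t=(M-2)/(|\mathcal E|-1)$. Then $\kappa\le k(2-t)$. Equality holds if every nonempty $\mathcal F\subseteq\mathcal E$ touches at least $2+t(|\mathcal F|-1)$ vertices.

*Proof.* Splitting a spanning $\mathcal F$ into single edges gives the ratio $k\big(2-\frac{M-2}{|\mathcal F|-1}\big)\le k(2-t)$. Under the hypothesis, every partition of $\mathcal E$ satisfies
$$\sum_l r(\mathcal F_l)/k\ge s(2-t)+t|\mathcal E|=M+(s-1)(2-t).\qquad∎$$

The hypothesis holds for each of the following designs.

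| Design | Datasets | Capacity |
|---|---|---|
| One hub, or any tree | $M-1$ | $k$ |
| Cycle | $M$ | $kM/(M-1)$ |
| Two hubs, each paired with every other modality | $2M-3$ | $3k/2$ |
| All pairs | $\binom M2$ | $2kM/(M+1)$ |

A single hub must be as rich as the whole state, while a second hub raises the capacity by half. The three training pairs of [1] form the path 3D–text–tactile–image. With disjoint blocks, its capacity is $\min(|I_{\rm text}|,|I_{\rm tactile}|)$.

## 5 Conclusion

Pairs generically determine the joint law when the intrinsic dimension is below the capacity of the graph. Above the capacity, no such guarantee is possible. **Limitations.** We do not settle the boundary case $d=\kappa$ against arbitrary competitors. It arises only for integer $\kappa$, and Theorem 2 covers it for pair-invertible models. We prove sharpness of Theorem 2 only for stars. Theorem 1(ii) does not assert that every model above capacity is undetermined. The stability exponent is not explicit.

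## Appendix A. Proofs

### A.1 Proof of Identifiability below Capacity

**Lemma 1.** Let $B_1,\dots,B_s\subseteq[n]$ satisfy $\Gamma:=\sum_l|B_l|-|\bigcup_lB_l|>d(s-1)$. Consider tuples of distinct points $u_1,\dots,u_s\in\mathcal U$ with $f_a(u_l)=f_a(u_{l'})$ for all $a\in B_l\cap B_{l'}$. For generic $f$, their first entries form a Lebesgue null set.

*Proof.* A coordinate lying in $t\ge1$ of the sets contributes $t-1$ equations, so there are $\Gamma$ in total. Polynomials of degree at most $s-1$ take arbitrary values at $s$ distinct points. Hence the equations define a submersion in the coefficients of the perturbation. By parametric transversality, for almost every perturbation the solutions form a manifold of dimension $ds-\Gamma<d$, or the empty set. Its projection to $u_1$ is null. ∎

*Proof of Theorem 1(i).* Let $\mathcal F$ attain $\kappa$, fix $e_0\in\mathcal F$, and define
$$\Delta(u,z)=|z_{e_0}-f_{e_0}(u)|+\sum_{e\in\mathcal F}\operatorname{dist}(z_e,f_e(\mathcal U)).$$
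Let $\mathcal B$ be the set of $u$ such that $\Delta(u,z)=0$ for some $z\ne f(u)$. For such $u$ and $z$, choose $u_e$ with $f_e(u_e)=z_e$ and $u_{e_0}=u$. The $u_e$ are not all equal, because $r(\mathcal F)=n$. Grouping edges by the value of $u_e$ gives a partition with $s\ge2$ and
$$\sum_lr(\mathcal F_l)-n\ge\kappa(s-1)>d(s-1).$$
Lemma 1, applied to the finitely many partitions, shows that $\mathcal B$ is null for generic $f$.

Suppose $Q$ has the observed marginals. Couple $Z\sim Q$ and $u\sim\mu$ so that $Z_{e_0}=f_{e_0}(u)$. Almost surely $\Delta(u,Z)=0$ and $u\notin\mathcal B$. Thus $Z=f(u)$, and $Q=P$.

Now let $f$ be analytic. Add a point to $\mathcal B$ so that it is nonempty. It is bounded, subanalytic and null, so its closure has dimension below $d$. We use two facts from [25]:

- A compact subanalytic set is the analytic image of a compact manifold of the same dimension.
- If $\varphi,\psi$ are continuous subanalytic functions on a compact subanalytic set and $\psi^{-1}(0)\subseteq\varphi^{-1}(0)$, then $|\varphi|\le C|\psi|^\alpha$ for some $C$ and $\alpha\in(0,1]$.

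The first gives $\mu\{\operatorname{dist}(u,\mathcal B)<t\}\le Ct$. The second gives
$$\operatorname{dist}(u,\mathcal B)\,|z-f(u)|\le C\Delta(u,z)^\alpha\quad\text{on }\{\Delta\le1\}.$$
Also $|z-f(u)|\le C(1+\Delta)$ everywhere. Extend an optimal coupling of $Q_{e_0}$ and $P_{e_0}$ to a coupling of $Z$ and $u$. Then $\mathbb E\Delta\le(|\mathcal F|+1)\delta$, and hence
$$\mathbb E|Z-f(u)|\le C(\delta+t+\delta^\alpha/t).$$
Take $t=\delta^{\alpha/2}$. ∎

### A.2 Linear Structure above Capacity

In A.2 and A.3 we assume $\kappa<d<n$.

**Lemma 2.** There are proper subsets $S_1,\dots,S_p$ of $[n]$ such that every $I_e$ lies in one of them and
$$\Big|\bigcup_{j\in J}S_j\Big|-d\ \ge\ 1+\sum_{j\in J}(|S_j|-d)\qquad\text{whenever }|J|\ge2. \tag{1}$$
In particular, $|S_i\cap S_j|<d$ for $i\ne j$.

*Proof.* Among partitions of $\mathcal E$ minimizing $\sum_j(r(\mathcal F_j)-d)$, take one with the fewest parts. Put $S_j=\bigcup_{e\in\mathcal F_j}I_e$. Merging parts strictly increases this integer, which is (1). Splitting a part does not decrease it, so $S_j=[n]$ would imply $\kappa\ge d$. ∎

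For a tuple $\tau=(A_1,\dots,A_p)$ of $n\times d$ matrices, let $K_\tau$ be the space of solutions $(z,v_1,\dots,v_p)$ of
$$(A_lv_l)_{S_l}-z_{S_l}=0\qquad(l\in[p]). \tag{2}$$

**Lemma 3.** There is a closed cube $\mathcal V\subset\mathbb R^{n\times d}$, with rational vertices and nonempty interior, on which no $d\times d$ minor vanishes and which has the following property. For all $\tau\in\mathcal V^p$, $j\in[p]$ and $a\notin S_j$, the linear forms in (2), the coordinates of $v_j$, and $z_a$ are together linearly independent.

*Proof.* We use [19, Theorem 1.15]. Let $Y$ be a generic $k\times n$ matrix, and let $Y_B$ be the span of its columns indexed by $B$. For sets $B_l$ of size at most $k$,
$$\dim\bigcap_lY_{B_l}=\max_{J_1\sqcup\dots\sqcup J_s}\Big(\sum_{i=1}^s\Big|\bigcap_{l\in J_i}B_l\Big|-(s-1)k\Big),$$
where the maximum is over partitions of the index set.

Take $k=n-d$ and a generic $A$ with image $\ker Y$. Put $R(S)=\mathbb R^S\cap\ker A^\top$, which has dimension $(|S|-d)_+$. It is the image under $Y^\top$ of the annihilator of $Y_{[n]\setminus S}$. For sets of size greater than $d$, the formula therefore becomes
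$$\dim\sum_lR(S_l)=\min_{J_1\sqcup\dots\sqcup J_s}\sum_i\Big(\Big|\bigcup_{l\in J_i}S_l\Big|-d\Big).$$
So the spaces $R(S_l)$ are linearly independent whenever the family satisfies (1) without the term $1$. This applies to the family in which $S_j$ is replaced by $S_j^+=S_j\cup\{a\}$.

Take $\tau=(A,\dots,A)$ and a linear relation among the stated forms. Let $\lambda_l\in\mathbb R^{S_l}$ be its coefficients on (2). For $l\ne j$, the variable $v_l$ forces $\lambda_l\in R(S_l)$. The variable $z$ forces $\sum_{l\ne j}\lambda_l$ to be supported on $S_j^+$, so this sum lies in $R(S_j^+)$. Independence gives $\lambda_l=0$ for $l\ne j$. The variables $z$ and $v_j$ then force the remaining coefficients to vanish. Finally, the conclusion is an open condition on $\tau$. ∎

For $i\ne j$ write $T=S_i\cap S_j$, let $A_T$ denote the rows of $A$ indexed by $T$, and set
$$V_\tau=\{v_i:(z,v)\in K_\tau,\ v_j=0\}\subseteq\ker (A_i)_T .$$
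Let $\Pi_\tau$ be the orthogonal projection onto $V_\tau$. These are the directions in which cluster $i$ can move while cluster $j$ stays fixed. The next lemma shows that they vary enough with $\tau$.

**Lemma 4.** For every $\varepsilon>0$ there are $\eta>0$ and a finite set $\mathcal A\subset\mathcal V$ of rational matrices with the following property. Fix $i\ne j$, $A_i\in\mathcal A$ and a unit vector $\xi\in\ker(A_i)_T$. If the other $A_l$ are independent and uniform on $\mathcal A$, then $|\Pi_\tau\xi|\ge\eta$ with probability at least $1-\varepsilon^2$.

*Proof.* Let $\varphi(\tau,\xi)$ be the norm of the form $\xi\cdot v_i$ on $K_\tau\cap\{v_j=0\}$. Then $\varphi\le|\Pi_\tau\xi|$. By Lemma 3 this subspace is cut out by independent equations, so $\varphi^2$ is analytic.

Fix $A_i\in\mathcal V$ and $\xi$. We claim that $\varphi$ is not identically zero in the other matrices. Choose those matrices in the interior of $\mathcal V$. By Lemma 3 and a generic linear combination, some $(z,v)\in K_\tau$ has $v_j=0$ and $z_a\ne0$ for all $a\notin S_j$. Put $v_i'=v_i+t\xi$. Let $D$ be diagonal, with $D_{aa}z_a=(A_iv_i')_a$ for $a\in S_i\setminus S_j$ and $D_{aa}=1$ elsewhere. Replace $z$ by $Dz$, $v_i$ by $v_i'$, and $A_l$ by $DA_l$ for $l\ne i$. Equations (2) still hold. For a suitable small $t$, the matrices remain in $\mathcal V$ and $\xi\cdot v_i'\ne0$. This proves the claim, so the zero set of $\varphi$ in the other matrices is null.

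Suppose the lemma fails for every $k$ when $\eta=1/k$ and $\mathcal A$ is the regular grid with $k$ subdivisions per side. Pass to a subsequence on which $i,j$ are fixed and the witnesses converge to $(A_i,\xi)$. By uniform continuity and weak convergence of the grid measures, each closed set $\{\varphi\le\delta\}$, $\delta>0$, has normalized volume at least $\varepsilon^2$. Letting $\delta\to0$ contradicts the claim. ∎

### A.3 Exact Gluing on Perturbed Sheets

Take $\mathcal A$ and $\eta$ from Lemma 4, with $\varepsilon$ to be chosen below. Constants $C$ depend only on $\mathcal V$, $d$ and the sets $S_l$. In particular, **they do not depend on $\varepsilon$ or $\mathcal A$**. Constants $C_{\mathcal A},c_{\mathcal A}$ may depend on these.

**Sheets.** Let $N$ be a common denominator for $\mathcal A$, put $\mathbb T=\mathbb R^d/N\mathbb Z^d$, and define
$$\Sigma=\{\sigma=(A,\theta,y)\in\mathcal A\times\mathbb T\times\mathbb R^n:\ y\equiv A\theta \bmod \mathbb Z^n\}.$$
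This is a covering space of $\mathcal A\times\mathbb T$. Let $d\sigma$ be the lift of the uniform probability measure. Each component, or *sheet*, is a copy of $\mathbb R^d$ on which $y=Av+k$ for some $k\in\mathbb Z^n$. Distances and derivatives are taken in $v$. The map $y:\Sigma\to\mathbb R^n$ is proper.

Choose $b\in\mathbb R^n$ so that every sheet whose image meets the box $b+[-1,1]^n$ also meets its interior. For each of the countably many sheets, the excluded $b$ lie on the boundary of a convex set, so almost every $b$ works. For $B\subseteq[n]$ put
$$\chi_B(y)=\prod_{a\in B}\cos^2\!\big(\tfrac\pi2(y_a-b_a)\big)\,\mathbf 1_{|y_a-b_a|\le1},\qquad\chi=\chi_{[n]} .$$
These functions have Lipschitz gradients. The translates of $\chi_B$ by $\mathbb Z^B$ sum to one.

For a smooth perturbation $h:\Sigma\to\mathbb R^n$, set $y_h=y+h$ and
$$\nu_h=\chi(y_h)\,d\sigma,\qquad W_h=\{(z,\sigma_1,\dots,\sigma_p):\ z_{S_l}=y_h(\sigma_l)_{S_l}\text{ for all }l\}.$$
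The symbol $o(1)$ refers to $\|h\|_{C^3}\to0$ with $\mathcal A$ fixed.

**Proposition 2.** If $\varepsilon$ is small enough, then for all sufficiently small $h$ there is a nonnegative measure on $W_h$, absolutely continuous with respect to volume, whose marginal on every $\sigma_j$ is $\nu_h$.

We first construct a measure whose marginals are approximately right.

**The reference measure.** For $\tau\in\mathcal A^p$, equations (2) modulo one define a closed subgroup
$$\overline W_\tau\subset(\mathbb R/\mathbb Z)^n\times\mathbb T^p$$
with Lie algebra $K_\tau$. By Lemma 3, each $\theta_j$ is uniform under its Haar probability measure. The part of $W_0$ of type $\tau$ covers $\overline W_\tau$. A point above a given one is specified by lifting $z$ and the coordinates $y(\sigma_l)_a$ with $a\notin S_l$. Let $\lambda_\tau$ be the lifted Haar measure, and let $\lambda$ be the average of the $\lambda_\tau$.

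By Lemma 3, the linear map in (2) has a right inverse $L_j$ whose $v_j$ component is zero. On each component of $\mathbb R^n\times\Sigma^p$, the map
$$w\mapsto w+L_j\big((h(\sigma_l)_{S_l})_l\big)$$
is a diffeomorphism for small $h$. It fixes $\sigma_j$ and carries $W_h$ onto $W_0$. Its inverse $\Phi_j$ differs from the identity by $o(1)$ in $C^2$, uniformly over components. Define
$$\pi_h=\chi(z)\prod_l\chi_{S_l^c}(y_h(\sigma_l))\cdot(\Phi_1)_*\lambda .$$
This measure has compact support. Its weight factors as $\chi(y_h(\sigma_j))\,w_j$, where
$$w_j=\chi_{S_j^c}(z)\prod_{l\ne j}\chi_{S_l^c}(y_h(\sigma_l)).$$

Write $(\Phi_1)_*\lambda=(\Phi_j)_*(J_j\lambda)$, so that $J_j=1+o(1)$ in $C^1$. Disintegrate $\lambda=\int\lambda^\sigma d\sigma$ over $\sigma_j=\sigma$, using the lifted Haar measures on cosets. For every $\sigma\in\Sigma$ define
$$m_j(\sigma)=\int(w_j\circ\Phi_j)J_j\,d\lambda^\sigma,\qquad E_jg(\sigma)=\frac1{m_j(\sigma)}\int\big((gw_j)\circ\Phi_j\big)J_j\,d\lambda^\sigma .$$
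The $\sigma_j$ marginal of $\pi_h$ is $m_j\nu_h$, and $E_j$ is conditional expectation given $\sigma_j$. Let $E_T$ be conditional expectation given $z_T$.

**Lemma 5.** For small $h$ the following hold.

(a) $m_j=1+o(1)$ in $C^1(\Sigma)$, and $\|E_jg\|_{C^1}\le C\|g\|_{C^1}$ for functions $g=g(\sigma_i)$.

(b) With $\vartheta=2/(d+2n+2)$, every $g\in C^1(\Sigma)$ satisfies
$$\sup_{\operatorname{supp}\nu_h}|g|\le C_{\mathcal A}\|g\|_{L^2(\nu_h)}^{\vartheta}\|g\|_{C^1}^{1-\vartheta}.$$

*Proof.* (a) At $h=0$, summing over lifts gives $m_j=1$. For small $h$, the integrands live on at most $3^{np}$ lifts of each point, hence on a set of $\lambda^\sigma$ measure at most $3^{np}$. Moving $\sigma$ by $v$ translates the type-$\tau$ part of $\lambda^\sigma$ by a vector of $K_\tau$ with $v_j=v$. By Lemma 3 and compactness of $\mathcal V$, this vector can be chosen linearly in $v$ with length at most $C|v|$. Both claims follow by differentiating under the integral.

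(b) For small $h$, only the finitely many sheets meeting the box carry mass. On each, fix $\sigma^*$ with $y(\sigma^*)$ in the interior of the box. For $\sigma\in\operatorname{supp}\nu_h$ on that sheet and $0<t\le1$,
$$y_h\big((1-t)\sigma+t\sigma^*\big)=(1-t)y_h(\sigma)+t\,y(\sigma^*)+o(1)\,t .$$
This point lies at depth at least $c_{\mathcal A}t$ in the box. At depth $s$ we have $\chi\ge s^{2n}$. Therefore $\nu_h(B(\sigma,t))\ge c_{\mathcal A}t^{d+2n}$ for $t\le1$.

Put $a=|g(\sigma)|$ and $L=\|g\|_{C^1}$. Then $|g|\ge a/2$ on $B(\sigma,a/2L)$, so $\|g\|^2_{L^2(\nu_h)}\ge c_{\mathcal A}a^2(a/L)^{d+2n}$. Rearranging gives (b). ∎

The key estimate is approximate conditional independence.

**Lemma 6.** Let $h$ be small, $i\ne j$ and $T=S_i\cap S_j$. Every bounded $g=g(\sigma_i)$ with $E_Tg=0$ satisfies
$$\|E_jg\|_{L^2(\pi_h)}\le C\varepsilon\|g\|_{L^2(\pi_h)} .$$

*Proof.* It suffices to bound $\int gk\,d\pi_h$ for bounded $k=k(\sigma_j)$, with $g$ and $k$ of unit norm.

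*Step 1: straightening the common coordinates.* Since $|T|<d$, each $A_T$ has a right inverse $A_T^+$. The diffeomorphism $\Psi(\sigma)=\sigma+A_T^+h(\sigma)_T$ satisfies $y_h\circ\Psi^{-1}=y+h'$, where $h'_T=0$ and $\|h'\|_{C^3}=o(1)$. Applying $\Psi$ to every $\sigma_l$ turns $\pi_h$ into $(1+o(1))\pi_{h'}$. Dropping the factor $1+o(1)$ changes the integral by $o(1)$, and changes $E_Tg$ by $o(1)$ in $L^2$. We may therefore assume $h_T=0$.

With cutoffs evaluated at $y_h$, define functions on $\Sigma$ by
$$G=g\,m_i\,\chi_{T^c}\sqrt{\chi_T},\qquad H=k\,\chi_{T^c}\sqrt{\chi_T}.$$
Both have norm at most $2$ in $L^2(d\sigma)$. The hypothesis $E_Tg=0$ gives
$$\int G\,\psi(y_T)\,d\sigma=0\quad\text{for all bounded }\psi. \tag{3}$$
Pulling back by $\Phi_j$ shows that $\int gk\,d\pi_h$ is the average over $\tau$ of
$$B_{h,\tau}(G)=\int G(\phi_h)\,H(\sigma_j)\,\beta_h\,d\lambda_\tau,\qquad\phi_h=\sigma_i\circ\Phi_j .$$
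Here $\beta_h$ collects $J_j$, $1/m_i$ and the remaining cutoffs. We also include in it fixed smooth cutoffs of $y(\sigma_i)$ and $y(\sigma_j)$ that equal one near the box. Then $|\beta_h|\le2$ and $\beta_h\to\beta_0$ in $C^1$. All $\beta_h$ are supported in the set $\mathcal K$ where $z$ and all $y(\sigma_l)$ lie in $b+[-\frac32,\frac32]^n$. Because $h_T=0$ and $\Phi_j$ fixes $\sigma_j$,
$$\phi_h-\sigma_i\in\ker(A_i)_T,\qquad\|\phi_h-\sigma_i\|_{C^1}=o(1). \tag{4}$$
We keep $G,H$ fixed and compare $B_{h,\tau}$ with $B_{0,\tau}$.

*Step 2: the flat form.* Split $G$ and $H$ according to the unit lattice cube containing $y_T$. There are at most $C$ pieces, only matching pieces interact, and each piece of $G$ satisfies (3). Sum a matching pair of pieces over lifts, obtaining functions $\bar G,\bar H$ on $\mathcal A\times\mathbb T$ of norm at most $C$. The remaining cutoffs sum to one. So this pair contributes
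$$\mathbb E\,\bar G(A_i,\theta_i)\bar H(A_j,\theta_j),$$
where $\tau$ is uniform and the point is Haar distributed on $\overline W_\tau$. Expand $\bar G$ in characters with frequencies $\xi\in N^{-1}\mathbb Z^d$. There are three classes.

1. *$\xi\in(A_i)_T^\top\mathbb Z^T$.* These terms sum to a function of $A_i$ and $z_T\bmod1$. By (3), its average over $A_i$ is zero. The pair $(A_j,\theta_j)$ is independent of $A_i$ and determines $z_T\bmod1$. So the contribution is zero.

2. *$\xi=(A_i)_T^\top\zeta$ with $\zeta\in\mathbb R^T\setminus\mathbb Z^T$.* A nonzero contribution requires a character with phase $\xi\cdot\theta_i-\xi'\cdot\theta_j$ to be trivial on $\overline W_\tau$. By duality for tori, this phase is then an integer combination of the forms (2). Set $v_j=0$. By Lemma 3 the coefficients are unique, and they are $\zeta$ on block $i$, $-\zeta$ on block $j$, and zero elsewhere. They are not all integers, so the contribution is zero.

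3. *$\xi$ has a nonzero component in $\ker(A_i)_T$.* Translation invariance along $K_\tau\cap\{v_j=0\}$ kills the term unless $\Pi_\tau\xi=0$. By Lemma 4, this event has probability at most $\varepsilon^2$. Parseval and Cauchy–Schwarz bound the total contribution by $C\varepsilon$.

Thus $|\operatorname{avg}_\tau B_{0,\tau}(G)|\le C\varepsilon$.

*Step 3: the perturbation.* For fixed $\tau$, we take norms of $G$ and $H$ over the sheets of types $A_i$ and $A_j$, using the lift of uniform probability on $\mathbb T$. Their squares average to at most $4$.

Let $\phi^t=(1-t)\sigma_i+t\phi_h$ for $t\in[0,1]$. Each of the maps $\sigma_j$ and $\phi^t$ pushes $\lambda_\tau|_{\mathcal K}$ to a measure of density at most $C$. For $\sigma_i$ and $\sigma_j$ this follows by counting lifts. For $\phi^t$, lift the displacement $\phi^t-\sigma_i$ linearly to $K_\tau$. This writes $\phi^t$ as $\sigma_i$ composed with a diffeomorphism of $W_0$ that is $C^1$-close to the identity. In particular, $|B_{h,\tau}(G')|\le C\|G'\|\|H\|$ for every $G'$.

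Take the Fourier transform of $G$ on each sheet. Let $\xi_0$ be the component of the frequency in $\ker(A_i)_T$, and let $\nabla_0$ be the gradient along that kernel. For $\Lambda>0$, split $G=G_1+G_2+G_3$ over the regions
$$\{|\xi_0|\le\Lambda\},\qquad\{|\xi_0|>\Lambda,\ |\Pi_\tau\xi|<\eta|\xi_0|\},\qquad\{|\xi_0|>\Lambda,\ |\Pi_\tau\xi|\ge\eta|\xi_0|\}.$$

For the first part, $\|\nabla_0G_1\|\le2\pi\Lambda\|G\|$. Integrating along $\phi^t$ and using (4) gives
$$|B_{h,\tau}(G_1)-B_{0,\tau}(G_1)|\le o(1)(1+\Lambda)\|G\|\|H\| .$$

For the second part, Lemma 4 gives $\operatorname{avg}_\tau\|G_2\|^2\le4\varepsilon^2$. Its average contribution to either form is at most $C\varepsilon$.

For the third part, let $(e_s)$ be an orthonormal basis of $V_\tau$, and define $U_s$ by
$$\widehat U_s=\frac{\xi\cdot e_s}{2\pi\mathrm i\,|\Pi_\tau\xi|^2}\,\widehat G_3 .$$
Then $G_3=\sum_s\partial_{e_s}U_s$, with $\|U_s\|\le\|G\|/(\eta\Lambda)$ and $\|\nabla_0U_s\|\le\|G\|/\eta$. Choose $X_s\in K_\tau$ with $v_i=e_s$ and $v_j=0$, viewed as a constant vector field on $W_0$. By (4),
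$$\big|X_s(U_s\circ\phi_h)-(\partial_{e_s}U_s)\circ\phi_h\big|\le o(1)\,|\nabla_0U_s|\circ\phi_h .$$
The function $H(\sigma_j)$ is constant along $X_s$, so integration by parts moves the derivative onto $\beta_h$. Hence
$$|B_{h,\tau}(G_3)|+|B_{0,\tau}(G_3)|\le\big(C_{\mathcal A}/\Lambda+o(1)\big)\|G\|\|H\| .$$

Take $\Lambda=C_{\mathcal A}/\varepsilon$, then take $h$ small, and average over $\tau$. Together with Step 2, this proves the lemma. ∎

*Proof of Proposition 2.* We seek $\omega$ with $|\omega|<1$ and $E_j\omega=1/m_j-1$ for all $j$. The measure $(1+\omega)\pi_h$ then has the required marginals.

For any bounded $\omega$, define residuals $\rho_j=1/m_j-1-E_j\omega$. They satisfy
$$E_T\rho_i=E_T\rho_j\qquad(T=S_i\cap S_j). \tag{5}$$
Indeed, $\rho_i\pi_h$ and $\rho_j\pi_h$ have the same $z_T$ marginal, namely $(y_{h,T})_*\nu_h-(z_T)_*((1+\omega)\pi_h)$.

Start from $\omega=0$, when all residuals are $o(1)$ in $C^1$. Sweep repeatedly through $i=1,\dots,p$, adding $\rho_i(\sigma_i)$ to $\omega$ at step $i$. This sets $\rho_i$ to zero. By (5), it replaces each other $\rho_j$ by
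$$\rho_j-E_j\rho_i=(\rho_j-E_T\rho_j)-E_j(\rho_i-E_T\rho_i).$$
By Lemma 6, the $L^2(\pi_h)$ norm of $\rho_j$ increases by at most $C\varepsilon\|\rho_i\|$. Each residual is reset once per sweep. So a sweep multiplies the largest $L^2$ norm by at most $C\varepsilon$. By Lemma 5(a), it multiplies the largest $C^1$ norm by at most $C$.

By Lemma 5(b), the increments added during sweep $t$ are bounded on $\operatorname{supp}\pi_h$ by
$$C_{\mathcal A}(C\varepsilon^{\vartheta})^t\,o(1).$$
Neither $C$ nor $\vartheta$ depends on $\varepsilon$, so we can fix $\varepsilon$ with $C\varepsilon^\vartheta<1/2$. The increments then sum uniformly to a function $\omega=o(1)$, and the residuals tend to zero. ∎

### A.4 Proof of Non-identifiability above Capacity

*Proof of Theorem 1(ii).* First suppose $d\ge n$. Let $\mathcal O$ be the open dense set of maps that are submersions at some interior point. Then $P$ dominates a positive multiple of Lebesgue measure on a box. Add to $P$ a small multiple of $\prod_a\psi_a(z_a)\,dz$, where each $\psi_a$ is nonzero, bounded, of integral zero, and supported on the corresponding side of the box. All proper marginals are unchanged.

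Now suppose $d<n$. The compact set $\Omega=y^{-1}(b+[-2,2]^n)$ meets finitely many sheets. In each, choose a closed ball containing its part of $\Omega$ in its interior. Embed these balls disjointly in the interior of $\mathcal U$ by similarities, and call the embedding $\iota$. Choose a smooth $f_0$ with $f_0\circ\iota=y$.

For $f$ close to $f_0$ in $C^3$, let $h$ be $f\circ\iota-y$ multiplied by a fixed cutoff that is supported in the balls and equals one on $\Omega$. Then $h$ is small, and $y_h=f\circ\iota$ on $\operatorname{supp}\nu_h$. Normalize $\iota_*\nu_h$ to a probability measure $\mu_0$. It has bounded density. Let $Q^0$ be the normalized $z$ marginal of the measure in Proposition 2. Then $Q^0$ and $f_*\mu_0$ have the same marginal on every $S_j$, hence on every $I_e$.

The projection of $K_\tau$ to $z$ has rank
$$\Big(n+pd-\sum_l|S_l|\Big)-\sum_l(d-|S_l|)_+=n-\sum_l(|S_l|-d)_+\ \ge\ d+1 .$$
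The inequality follows from (1) if at least two sets have size above $d$. Otherwise it follows from $S_l\ne[n]$ and $d<n$. So on each component of $W_h$, some $d+1$ coordinates of $z$ form a submersion. The projection of $f(\mathcal U)$ to these coordinates is Lebesgue null. Hence $Q^0(f(\mathcal U))=0$, which proves the last assertion with $\mu=\mu_0$.

If $\mu$ has density bounded away from zero, then $\mu\ge\alpha\mu_0$ for some $\alpha>0$. The probability law
$$P-\alpha f_*\mu_0+\alpha Q^0$$
differs from $P$ and has the same pair marginals.

The construction depends only on $f$ in the embedded balls, which can be placed in any small region. It is also invariant under $f\mapsto z^0+\delta f$ for $\delta>0$. It can therefore be inserted into any smooth map by an arbitrarily small uniform change. Let $\mathcal O$ be the union of the resulting $C^3$ neighborhoods. ∎

### A.5 Proof of Identifiability for Invertible Models

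*Proof of Theorem 2.* Separating one edge from $\mathcal F$ shows that $|I_e|\ge\kappa>d-1$. So, for generic $f$, each $Df_e$ with $e\in\mathcal F$ has rank $d$ almost everywhere.

Given a competing model, define $\phi_e=f_e^{-1}\circ\hat f_e$. On a set of full measure these maps are Borel and injective, and they push $\hat\mu$ to $\mu$. If they agree almost surely, then $\hat f=f\circ\phi_e$ and we are done.

Almost all of $\mathcal U$ is covered by countably many open sets on which $d$ coordinates of $f_e$ form a chart. On the preimage of such a set, $\phi_e$ agrees with a smooth map: the inverse chart composed with the same coordinates of $\hat f_e$. So if the $\phi_e$ do not agree, there is a set $Y$ with $\hat\mu(Y)>0$ on which

- the density $\hat\mu'$ is positive, and each $\phi_e$ agrees with a smooth map;
- grouping edges by the value of $\phi_e$ gives a fixed partition $\mathcal F_1,\dots,\mathcal F_s$ with $s\ge2$.

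Let $\psi_l$ be one of the smooth maps for part $l$, and put $B_l=\bigcup_{e\in\mathcal F_l}I_e$. On $Y$ we have $f_a\circ\psi_l=\hat f_a$ for $a\in B_l$. By injectivity and the area formula, the density $\mu'$ satisfies $(\mu'\circ\psi_l)|\det D\psi_l|=\hat\mu'>0$ almost everywhere on $Y$.

A smooth function vanishing on a set vanishes to infinite order at its density points, since a first nonzero Taylor term would make it nonzero in a small open cone. Take a density point of $Y$ at which all these identities hold, and reparametrize so that $\psi_1$ is the identity near $u_1$. We obtain local diffeomorphisms with distinct values $u_l=\psi_l(u_1)$ such that, to every order at $u_1$,
$$f_a\circ\psi_l=f_a\circ\psi_{l'}\quad(a\in B_l\cap B_{l'}),\qquad \ell\circ\psi_l+\log|\det D\psi_l|=\ell . \tag{6}$$

We show that generic $(f,\ell)$ admits no such solution. Let $N_k=\binom{d+k}{d}$ and $\Gamma=\sum_l|B_l|-n$. To order $k$, system (6) has $(\Gamma+s-1)N_k$ equations. Its unknowns are $u_1$ and the $(k+1)$-jets of $\psi_2,\dots,\psi_s$, which give $d+d(s-1)N_{k+1}$ parameters. We have
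$$\Gamma+s-1\ge(\kappa+1)(s-1)>d(s-1),\qquad N_{k+1}/N_k\to1 .$$
So for some $k$, depending only on $d$ and the partition, there are more equations than unknowns.

For fixed unknowns, the equations are affine in the coefficients of the polynomial perturbation of $(f,\ell)$. They are independent when the degree is large. Indeed, Hermite interpolation prescribes arbitrary $k$-jets at the distinct points $u_l$, and composition with $\psi_l$ is invertible on $k$-jets. The joint solution set in coefficients and unknowns is therefore a manifold of dimension smaller than the coefficient space. Its projection to that space is null. A union over the finitely many partitions finishes the proof. ∎

### A.6 Proof of Identifiability from Observations

*Proof of Corollary 1.* Let $R_m(x^{(m)})$ be the list of conditional laws of the neighboring modalities given $x^{(m)}$. The observed pair laws determine this statistic almost everywhere. By (A1), it is a function of $z_c^{(m)}$. For each neighbor $j$, the conditional law of $z_c^{(j)}$ given $z_c^{(m)}$ depends only on $R_m$.

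Form $z'$ from $z$ by resampling block $m$ from its conditional law given $R_m$. All observed pair marginals are preserved, so $z'\sim P$ by Theorem 1(i). Apply Lemma 1 with $B_1=B_2=[n]\setminus I_m$. It shows that the other blocks determine block $m$, $P$-almost surely. Hence $z'=z$ almost surely, and $z_c^{(m)}=\zeta_m(R_m(x^{(m)}))$ for some Borel map $\zeta_m$. Thus $R_m$ and $z_c^{(m)}$ determine each other.

In the estimated model, (A1) and (A2) show that $R_m(\hat x^{(m)})$ and $\hat z_c^{(m)}$ determine each other. This identifies the shared blocks.

The vector with blocks $\zeta_m(R_m(\hat x^{(m)}))$ has marginals $P_e$, so its law is $P$. In both models the modalities are conditionally independent given the shared vector, and modality $m$ depends only on block $m$. That conditional law is fixed by the law of $x^{(m)}$, because block $m$ is the same function of the observation in both models. The joint laws of the observations therefore coincide. ∎
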